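# Limits of Acceleration for the Cimmino Algorithm with Random Tolerances

Claude

*Autonomous unpublished manuscript*

**Summary.** The accelerated Cimmino algorithm averages the projections on the violated constraints only. We determine how much this saves on consistent problems with $m$ equally weighted constraints, relaxed by independent, identically distributed tolerances between $\varepsilon$ and $2\varepsilon$. For every law of the tolerances we construct linear inequalities which bound from below the number of iterations needed for accuracy $\varepsilon$. For laws with log-concave distribution function we prove matching upper bounds, provided that a full step is taken when only one constraint is violated. The bounds match up to a logarithmic factor for linear inequalities in any dimension $n\ge2$. They match up to a constant for convex sets when $n\ge2$ is fixed and $m$ is large. In the latter case, the factor $m$ in the complexity of Cimmino's method remains $m$ for constant tolerances, becomes $\sqrt m$ for uniform ones, and becomes $\log m$ for truncated exponential ones. No law does better than $\log m$.

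*Subject Classifications.* AMS(MOS): 65F10, 65Y20, 90C25; CR: G1.6.

## 1. Introduction

In Cimmino's method [5] and its extensions to convex sets, all $m$ constraints take part in an average, so every satisfied constraint shortens the step. Censor and Elfving [4] dropped the satisfied constraints from the average in the case of linear inequalities. Iusem and De Pierro [7] proved convergence of this accelerated algorithm for convex sets, globally in the consistent case. In Sect. 6 of [7] they show that one step gains much when few constraints are violated. They expect this situation to be usual for unstructured data, and they doubt that a further relaxation parameter would add much.

Other work on simultaneous projections treats inconsistent problems [6], extrapolated steps [10, 11], and rates in terms of regularity constants [9, 10]. These results do not control the number of violated constraints along an orbit, which is what decides the total gain of the acceleration.

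Here we bound this number, and the number of iterations, from both sides in a model of unstructured data. The problem is arbitrary, but each constraint receives a small random tolerance. Let $R$ bound the squared initial distance to the feasible set, in units of the tolerance. Cimmino's method needs order $Rm$ iterations in the worst case, whatever the law of the tolerances. For the accelerated algorithm in dimension $n\ge2$, with $m$ and $R$ above an absolute constant, we obtain a lower bound of order

$$R\,\bigl(\kappa(m)+\min\{n,\;R\,\kappa(m/R)\}\bigr),$$

where $\kappa$ is an explicit function of the law. For linear inequalities and log-concave distribution functions this is sharp up to a factor $\ln(mR)$, with the step convention of Sect. 2. Once $n$ exceeds an absolute constant, the lower bound holds for all relaxation parameters in $[0,2]$, even if they are chosen with knowledge of the tolerances. We also obtain an upper bound for general convex sets which does not involve $n$.

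The model is a smoothed analysis in the sense of Spielman and Teng [13]; see [3] for the perceptron. Exponential perturbations of the right-hand side were used for the simplex method by Kelner and Spielman [8], and by Bach, Black, Huiberts and Kafer [2], who tie them to the feasibility tolerance as we do. Our covering argument combines Maurey's sampling method [12] with Zhang's use of the perceptron to bound covering numbers [14]. We know of no earlier analysis of this kind for the algorithm of [4, 7].

## 2. The Algorithm

Let $m\ge2$ and $R\ge1$. An *instance of size* $(m,n,R)$ consists of closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ and a point $x^0$ such that $\|x^0-z\|^2\le R$ for some $z\in\bigcap_iC_i$. It is *linear* if each $C_i$ has the form $\{x: b_i^1\le\langle a_i,x\rangle\le b_i^2\}$ with $\|a_i\|=1$, infinite bounds being allowed.

Let $P_i$ be the projection on $C_i$, and put $d_i(x)=\|x-P_ix\|$ and $u_i(x)=(x-P_ix)/d_i(x)$, with $u_i=0$ on $C_i$.

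After the instance has been chosen, draw independent *tolerances* $\tau_1,\dots,\tau_m$ from a common law on $[1,2]$, and put

$$C_i^\tau=\{x:d_i(x)\le\tau_i\},\qquad r_i(x)=(d_i(x)-\tau_i)_+ .$$

We call $r_i(x)$ the *violation* of constraint $i$. The projection of $x$ on $C_i^\tau$ is $x-r_i(x)u_i(x)$. We consider iterations

$$x^{k+1}=x^k-h_k\sum_{i=1}^m r_i(x^k)u_i(x^k),\qquad h_k\ge0, \tag{1}$$

and write

$$N_k=\#\{i:r_i(x^k)>0\},\qquad S_k=\sum_i r_i(x^k),\qquad T=\min\{k:\max_i r_i(x^k)\le1\}.$$

Thus $x^T$ is within distance $3$ of each $C_i$. By scaling, tolerances in $[\varepsilon,2\varepsilon]$ and an initial distance $D$ correspond to $R=D^2/\varepsilon^2$.

*Cimmino's method* is (1) with $h_k=1/m$. The *accelerated algorithm* is (1) with

$$h_k=1/\max\{1,N_k\}. \tag{2}$$

This is algorithm (8) of [7] with equal weights, except that [7] takes $h_k=1/m$ when $N_k=1$. With that exception, a single violated half-space already costs order $m$ iterations. The exception disappears if each $C_i^\tau$ is listed twice, in which case the algorithm of [7] is exactly (2).

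Our upper bounds concern (2). The lower bounds assume only $h_kN_k\le1$ or $h_kN_k\le2$, so they hold under both conventions. The condition $h_kN_k\le2$ also covers the relaxed algorithms (33) and (36) of [7] with equal weights, and any switching between them.

The law of the tolerances enters through

$$G(t)=\Pr(\tau_1<t),\qquad \Gamma(t)=\mathbb E(t-\tau_1)_+=\int_{-\infty}^tG(s)\,ds,$$

$$\kappa(M)=\sup_{t}\frac{M\,G(t)}{1+M\,\Gamma(t)}\qquad(M>0). \tag{3}$$

If $M$ sets are all at distance $t$ from a point, then $MG(t)$ is the expected number of violated constraints and $M\Gamma(t)$ is their expected total violation. Finally, let

$$K=\kappa(m)+\min\{n,\;R\,\kappa(m/R)\}. \tag{4}$$

## 3. Auxiliary Results

We need some properties of $\kappa$, a descent inequality, and a finite description of the iterates which does not depend on the tolerances.

**Proposition 1.** *The function $\kappa(M)$ is nondecreasing and $\kappa(M)/M$ is nonincreasing. For fixed $M>0$ and $\kappa=\kappa(M)$:*

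i) $\frac12\ln(1+M)\le\kappa\le M$.

ii) *There is $t_0\in[1,3]$ such that $g=G(t_0)$ satisfies*
$$Mg\ge\kappa/2,\qquad \Gamma(t_0)\le 2g/\kappa,\qquad G(t_0+s)\le2g\,e^{\kappa s}\quad(s\ge0).$$

iii) *If $G$ is log-concave, then $G(t)\le2G\bigl(t-\frac1{5\kappa}\bigr)+2\kappa/M$ for all $t$.*

*Proof.* The monotonicity statements and the bound $\kappa\le M$ follow directly from (3).

i) The quotient in (3) is almost everywhere the derivative of $\ln(1+M\Gamma)$, so this function is $\kappa$-Lipschitz. It vanishes at $1$ and is at least $\ln(1+M)$ at $3$.

ii) The quotient vanishes for $t\le1$ and decreases for $t>2$. Hence some $t_0\in[1,3]$ satisfies $Mg\ge\frac\kappa2(1+M\Gamma(t_0))$. This gives the first two inequalities, and
$$MG(t_0+s)\le\kappa\,(1+M\Gamma(t_0+s))\le\kappa e^{\kappa s}(1+M\Gamma(t_0))\le2Mg\,e^{\kappa s}.$$

iii) Let $\eta=1/(5\kappa)$ and suppose that the inequality fails at $t$. Then $G(t)>2\kappa/M$, so (3) gives $G(t)<2\kappa\Gamma(t)$. Also $G(t-\eta)<G(t)/2$, so log-concavity gives $G(t-j\eta)\le2^{-j}G(t)$ for all integers $j\ge0$. Therefore $\Gamma(t)\le2\eta G(t)$, and $1<4\kappa\eta=4/5$, a contradiction. □

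**Proposition 2.** *Let $J\subset\{1,\dots,m\}$, $h\ge0$, $h|J|\le2$ and $y^+=y-h\sum_{i\in J}r_i(y)u_i(y)$. Then*
$$\|y^+-z\|^2\le\|y-z\|^2-2h\sum_{i\in J}r_i(y).$$

*Proof.* If $r_i(y)>0$, then $\langle u_i(y),y-z\rangle\ge d_i(y)\ge r_i(y)+1$, because $z\in C_i$. Moreover,
$$\|y^+-y\|^2\le h^2|J|\sum_{i\in J}r_i(y)^2\le2h\sum_{i\in J}r_i(y)^2.$$
Expanding $\|y^+-z\|^2$ gives the result. □

Consequently, if $h_kN_k\le2$ for all $k$, then

$$\|x^k-z\|^2\le R,\qquad \sum_kh_kS_k\le R/2. \tag{5}$$

Since $S_k>1$ for $k<T$, both Cimmino's method and the accelerated algorithm satisfy

$$T\le Rm/2. \tag{6}$$

**Proposition 3.** *Fix an instance and $0<\delta\le1/4$. There is a finite set $V\subset\mathbb R^m$ with the following property. For every $\tau\in[1,2]^m$ and every iterate $x^k$ of the accelerated algorithm, some $v\in V$ satisfies*
$$\bigl|\max\{1,d_i(x^k)\}-v_i\bigr|\le\delta\qquad(1\le i\le m). \tag{7}$$
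*One can arrange any one of the following bounds:*

i) $\ln|V|\le n\ln(1+2\sqrt R/\delta)$;

ii) $\ln|V|\le6(R/\delta)\ln(2m)$, *if the instance is linear;*

iii) $\ln|V|\le24(R^2/\delta)\ln(2m)$.

*Proof.* For i), take a $\delta$-net of the ball in (5) with at most $(1+2\sqrt R/\delta)^n$ points, and use that each $d_i$ is 1-Lipschitz.

Put $q=\delta$ in case ii) and $q=\delta/(4R)$ in case iii). Fix $\tau$ and $x=x^k$. We describe a suitable $v$ by two words, each of length at most $2R/q$ over an alphabet of $2m$ letters, which can be decoded without knowing $\tau$ or $k$. This gives $\ln|V|\le2(2R/q+1)\ln(2m)\le6(R/q)\ln(2m)$, as required.

*The first word.* Let $J_l=\{i:r_i(x^l)>0\}$. Let $Q_l$ be the average of the projections on $C_i^\tau$, $i\in J_l$, or the identity if $J_l$ is empty. Then $Q_l$ is nonexpansive and $Q_lx^l=x^{l+1}$. Define an auxiliary random sequence by
$$y^0=x^0,\qquad y^{l+1}=y^l-q\sum_{i\in J_l}w_{li}\,u_i(y^l).$$
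Here, given the past, the $w_{li}$ are independent unbiased roundings of the numbers $h_lr_i(y^l)/q$ to neighboring integers. The variance of such a rounding is at most its mean.

Put $s_l=h_l\sum_{i\in J_l}r_i(y^l)$. Given the past, $y^{l+1}$ has mean $Q_ly^l$ and total variance at most $qs_l$. By Proposition 2 and nonexpansiveness,
$$\mathbb E\|y^{l+1}-z\|^2\le\mathbb E\|y^l-z\|^2-(2-q)\,\mathbb Es_l,$$
$$\mathbb E\|y^{l+1}-x^{l+1}\|^2\le\mathbb E\|y^l-x^l\|^2+q\,\mathbb Es_l .$$
The first inequality gives $\sum_l\mathbb Es_l\le R$. With $w=\sum_{l<k}\sum_iw_{li}$, we deduce $\mathbb E(\|y^k-x\|^2+q^2w)\le2qR$. So some outcome $y=y^k$ satisfies
$$\|y-x\|^2\le2qR,\qquad w\le2R/q. \tag{8}$$
For each $l$ in turn, list each index $i$ exactly $w_{li}$ times, and mark the last letter of every nonempty list. The resulting word determines $y$, because the maps $u_i$ do not depend on $\tau$.

*The second word.* In case ii) let $a_i$ be the normal of $C_i$. In case iii) let $a_i=u_i(y)$. Start from $y'=y$. While $|\langle a_i,x-y'\rangle|>q$ for some $i$, add $\pm qa_i$ to $y'$, with the sign of that inner product. Each move lowers $\|x-y'\|^2$ by at least $q^2$, so by (8) there are at most $2R/q$ moves. Their indices and signs form the second word. At the end,
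$$|\langle a_i,x-y'\rangle|\le q\qquad(1\le i\le m). \tag{9}$$

In case ii), $d_i$ is a 1-Lipschitz function of $\langle a_i,\cdot\rangle$, so $v_i=\max\{1,d_i(y')\}$ satisfies (7).

In case iii), put $v_i=\max\{1,d_i(y)+\langle a_i,y'-y\rangle\}$, and note that $\|x-y\|^2\le\delta/2\le1/8$. If $d_i(y)<1/2$, both terms in (7) equal $1$, because $\frac12+8^{-1/2}+q<1$. Otherwise, convexity and the inequality $d_i(x)\le\|d_i(y)a_i+x-y\|$ give
$$0\le d_i(x)-d_i(y)-\langle a_i,x-y\rangle\le\frac{\|x-y\|^2}{2d_i(y)}\le\frac\delta2 .$$
Together with (9), this proves (7). □

## 4. Complexity Results

We first construct two systems which keep many constraints violated, and combine them to obtain the lower bounds. The upper bounds follow.

A *block* is a finite family of half-spaces $\{\langle a,x\rangle\le0\}$ with unit normals, repetitions allowed, together with a starting point. Blocks placed in mutually orthogonal subspaces interact under (1) only through the common steps $h_k$.

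Let $N_k'$ be the number of violated constraints of a block at time $k$. The step $h_k$ is *moderate* for the block if $h_kN_k'\le1$. Below, $B\ge1100$ is an absolute constant, large enough for both lemmas, and a superscript $+$ denotes the value after one step.

**Lemma 1.** *Let $M$ be an integer with $\kappa=\kappa(M)\ge32$, and let $0<s\le1/2$. There is a block in $\mathbb R^2$, with at most $M+1$ half-spaces and $\|x^0\|^2\le B/s^2$, for which the following holds with probability at least $1/4$. Whenever $h_0,\dots,h_{k-1}$ are moderate and have sum at most $1/(2s^2)$, we have $\kappa/4\le N_k'\le B\kappa$, and some violation at $x^k$ exceeds $1$.*

*Proof.* Take $t_0,g$ from Proposition 1.ii) and put $p=\lceil\kappa/(2g)\rceil$. Then $p\le M$ and $\kappa/2\le pg\le\kappa$. Use $p$ half-spaces with normal $(1,0)$. Add one with normal $(-\beta,s)$, where $\beta=\sqrt{1-s^2}$, and call its tolerance $\tau_*$. Start at $(t_0,32/s)$.

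For the first $p$ tolerances let $\nu(t)=\#\{i:\tau_i<t\}$ and $\sigma(t)=\sum_i(t-\tau_i)_+$. Put $t_1=t_0+256/\kappa$. The variable $\nu(t_0)$ is binomial with mean $pg\ge16$. Proposition 1.ii) gives $\mathbb E\sigma(t_0)\le2$ and $\mathbb E\nu(t_1)\le2e^{256}\kappa$. By the inequalities of Chebyshev and Markov, each of
$$\nu(t_0)\ge\kappa/4,\qquad\sigma(t_0)\le8,\qquad\nu(t_1)\le8e^{256}\kappa \tag{10}$$
fails with probability at most $1/4$. Assume that all three hold.

Write the current point as $(t,w/s)$, and let $\rho=w-\beta t-\tau_*$. We show by induction that
$$t_0\le t\le t_1,\qquad16\le w\le32. \tag{11}$$
Since $t_1\le11$, (11) implies $3\le\rho\le32$ and $N'=\nu(t)+1$. The lemma then follows from (10).

Under (11), a moderate step has $h\le4/\kappa$ and reads
$$t^+=t+h(\beta\rho-\sigma(t)),\qquad w^+=w-hs^2\rho .$$
So $w$ decreases, and its total decrease is at most $32s^2\sum h_l\le16$.

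Next, $\sigma(t)\le8+\nu(t)(t-t_0)$ and $\beta\rho\ge11\beta-(t-t_0)\ge8-(t-t_0)$. Therefore
$$t^+-t_0\ge(t-t_0)\bigl(1-h(\nu(t)+1)\bigr)\ge0 .$$
Finally, if $t\ge t_0+128/\kappa$, then $\sigma(t)\ge32$ and $t^+\le t$. Otherwise $t^+\le t+32h\le t_1$. □

The next block uses more dimensions, but its starting point has bounded norm. Order $R$ copies of it therefore fit within the allowed initial distance.

**Lemma 2.** *Let $M>0$ and $\kappa=\kappa(M)\ge32$. There is a block of dimension at most $2\kappa$, with at most $9M$ half-spaces and $\|x^0\|^2\le B$, for which the following holds with probability at least $1/4$. Whenever $h_0,\dots,h_{k-1}$ are moderate, $\kappa/4\le N_k'\le B\kappa$.*

*Proof.* Take $t_0,g$ from Proposition 1.ii), and put
$$t_1=t_0+256/\kappa,\quad L=\lceil\kappa\rceil,\quad p=\lceil1/g\rceil,\quad\gamma=e^{-128}/8,\quad\beta=\sqrt{1-\gamma^2}.$$
Let $e_0,e_1,\dots,e_L,e_*$ be orthonormal. For $1\le j\le L$, *group* $j$ consists of $p$ half-spaces with normal $a_j=\gamma e_0+\beta e_j$. One more half-space has normal $a_*=-\gamma e_0+\beta e_*$ and tolerance $\tau_*$. We have $1\le pg\le2$, and the number of half-spaces is $Lp+1\le4\kappa/g+1\le9M$. Start at
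$$x^0=\frac{t_0}{\gamma}\,e_0+\frac{34+t_0}{\beta}\,e_* .$$

At a point $x$ put $t=\gamma\langle e_0,x\rangle$, $\pi_j=-\beta\langle e_j,x\rangle$ and $\rho=\langle a_*,x\rangle-\tau_*$. Then $\langle a_j,x\rangle=t-\pi_j$. Let $\sigma_j$ be the total violation in group $j$, and let $\sigma=\sum_j\sigma_j$. Let $U$ be the set of groups which contain a tolerance below $t_0$. Let $\nu$ be the number of tolerances below $t_1$ in all the groups.

Each group belongs to $U$ independently with probability at least $1-1/e$. Also $\mathbb E\sigma(x^0)\le8$ and $\mathbb E\nu\le4e^{256}L$. As in Lemma 1, with probability at least $1/4$,
$$|U|\ge L/4,\qquad\sigma(x^0)\le32,\qquad\gamma^2\nu\le L/4 . \tag{12}$$
Assume (12). We claim that moderate steps preserve the conditions
$$\sigma_j>0\ \ (j\in U),\qquad\rho\ge\sigma,\qquad\pi_j\ge0\ \ (\text{all }j),\qquad\rho+\sum_j\pi_j\le33, \tag{13}$$
which hold at $x^0$.

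Suppose that (13) holds. For $j\in U$ we have $\sigma_j\ge t-\pi_j-t_0$. Summing gives
$$|U|(t-t_0)\le\sigma+\sum_j\pi_j\le33,$$
so $t\le t_0+132/\kappa$. Hence $1+L/4\le N'\le1+\nu$, and the claim implies the lemma.

A moderate step reads
$$t^+=t+\Delta,\qquad\pi_j^+=\pi_j+h\beta^2\sigma_j,\qquad\rho^+=(1-h\beta^2)\rho-\Delta,$$
where $\Delta=h\gamma^2(\rho-\sigma)$. It preserves the last two conditions in (13). Also $0\le\Delta\le3/\kappa$, so $t^+\le t_1$.

Split the change of $\langle a_j,x\rangle$ into a decrease by $h\beta^2\sigma_j$ followed by an increase by $\Delta$. If $\sigma_j>0$, the decrease is smaller than the largest violation in group $j$, since the group has fewer than $N'$ violated constraints. So the most violated constraint stays violated, and $\sigma_j$ falls by at least $h\beta^2\sigma_j$. The increase keeps that constraint violated. It adds at most $\nu\Delta$ to $\sigma$, because $\langle a_j,x^+\rangle\le t_1$ for all $j$. Thus $\sigma^+\le(1-h\beta^2)\sigma+\nu\Delta$, and
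$$\rho^+-\sigma^+\ge(\rho-\sigma)\bigl(1-h(1+\gamma^2\nu)\bigr)\ge0,$$
since $1+\gamma^2\nu\le N'$. This proves the claim. □

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Take any law on $[1,2]$, any $m,R\ge c_0$ and any $n\ge2$. Each statement below holds for some instance of size $(m,n,R)$ made of half-spaces.*

i) *For every $\tau$, all step sequences with $h_k\le2/m$ have $T\ge c_1Rm$.*

ii) *With probability at least $1/4$, all step sequences with $h_kN_k\le1$ have $T\ge c_1R\,\kappa(m)$.*

iii) *If $n\ge c_0$, then with probability at least $1/49$, all step sequences with $h_kN_k\le2$ have $T\ge c_1RK$.*

*Proof.* We take $z=0$. It suffices to use at most $m$ half-spaces and at most $n$ coordinates. Indeed, by (5), additional half-spaces containing the ball of radius $\sqrt R$ about $0$ are never violated.

i) Let $s^2=64/R$. Take the normals $(\pm\sqrt{1-s^2},s)$ and start at $(0,8/s)$. The two violations satisfy $r_1^+\le(1-h)r_1+hr_2$ and the symmetric inequality, so neither ever exceeds $8$. The quantity $w=sx_2$ therefore falls by at most $16hs^2\le32s^2/m$ per step. Since $\max\{r_1,r_2\}\ge w-2$, it must fall from $8$ to $3$ before the iteration stops. Hence $T\ge5m/(32s^2)$.

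ii) Use Lemma 1 with $M=m-1$ and $s^2=B/R$. On the event of that lemma, induction shows that for every $k\le\kappa(M)/(8s^2)$ some violation exceeds $1$ and $h_k\le4/\kappa(M)$. Hence $T\ge R\kappa(M)/(8B)$, and $\kappa(M)\ge\kappa(m)/2$.

iii) We place two families of blocks in mutually orthogonal subspaces. Each family uses at most half of each of $m$, $n$ and $R$.

The first family consists of $J_0=\lceil64B\rceil$ copies of the block of Lemma 1, with $M_0=\lfloor m/(4J_0)\rfloor$ and $s^2=2BJ_0/R$. Put $\kappa_0=\kappa(M_0)$ and $\kappa_1=\kappa(m/R)$. If $c_0$ is large, then $s\le1/2$, and Proposition 1 gives
$$\kappa_0\ge\max\{32,\ \kappa_1,\ \kappa(m)/(8J_0)\}.$$

The second family depends on $\kappa_1$.

- If $\kappa_1\ge32$, take $J=\lfloor\min\{n/(4\kappa_1),R/(2B)\}\rfloor$ copies of the block of Lemma 2 with $M=m/R$. Put $H=J\kappa_1/32$.
- If $\kappa_1<32$, take $H=\lfloor\min\{m,n,R\}/18\rfloor$ copies of the half-line $\{x\le0\}$, each started at $3$. Each remains violated as long as all steps are smaller than $1$. In this case $R\kappa_1\le\min\{32R,m\}$.

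In both cases $N_*=2B\kappa_0+H$ is at least a positive absolute constant times $K$.

Call a block *good* if the event of its lemma occurs; half-lines are always good. By Markov's inequality applied to the number of other blocks, at least one eighth of a family is good with probability at least $1/7$. By independence, this holds for both families with probability at least $1/49$. Assume that it does.

Suppose that $h_0,\dots,h_{k-1}$ are at most $2/N_*$ and are moderate for every good block, and that $k\le N_*/(4s^2)$. Their sum is then at most $1/(2s^2)$. At time $k$, some violation exceeds $1$, the first family has at least $2B\kappa_0$ violated constraints, and the second has at least $H$. So
$$h_k\le2/N_*\le1/(B\kappa_0).$$
Every good block has at most $B\kappa_0$ violated constraints, so $h_k$ is again moderate for it. By induction, $T\ge N_*/(4s^2)=RN_*/(8BJ_0)$. □

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. If $G$ is log-concave, the accelerated algorithm* (1)–(2) *satisfies, on every instance of size $(m,n,R)$:*

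i) $\mathbb ET\le c_2R\,\bigl(\kappa(m)+n\ln(mR)\bigr)$;

ii) $\mathbb ET\le c_2R^2\,\kappa(m/R)\ln m$, *if the instance is linear;*

iii) $\mathbb ET\le c_2R^3\,\kappa(m/R^2)\ln m$.

*Proof.* Let $M$ be $m$, $m/R$ or $m/R^2$ respectively, and let $\kappa=\kappa(M)$.

If $\kappa<4/15$, Proposition 1.i) gives $M<1$ and then $\kappa\ge M/3$. This cannot occur in case i), and in the other cases (6) proves the bound. So assume that $\delta=1/(15\kappa)$ is at most $1/4$. Take $V$ from the corresponding part of Proposition 3.

For $v\in V$ define
$$D(v)=\#\{i:\tau_i<v_i-2\delta\},\qquad W(v)=\#\{i:v_i-2\delta\le\tau_i<v_i+\delta\}.$$
By independence and Proposition 1.iii),
$$\mathbb E\bigl[(3/2)^{W(v)}2^{-D(v)}\bigr]=\prod_{i=1}^m\Bigl(1+\tfrac12G(v_i+\delta)-G(v_i-2\delta)\Bigr)\le e^{m\kappa/M}.$$
Put
$$Z=\ln\Bigl(1+\sum_{v\in V}(3/2)^{W(v)}2^{-D(v)}\Bigr).$$
Since $V$ does not depend on $\tau$, Jensen's inequality gives
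$$\mathbb EZ\le1+\ln|V|+m\kappa/M. \tag{14}$$
For every $v\in V$ we have $W(v)\ln\frac32\le Z+D(v)\ln2$, and therefore $W(v)+D(v)\le3(Z+D(v))$.

Given $k$, choose $v$ as in (7). Every violated constraint has $\tau_i<v_i+\delta$, so $N_k\le W(v)+D(v)$. Every index counted by $D(v)$ has $\max\{1,d_i(x^k)\}>\tau_i+\delta$, hence $r_i(x^k)>\delta$. Thus $D(v)\le S_k/\delta$, and
$$N_k\le3Z+3S_k/\delta\qquad\text{for all }k. \tag{15}$$

For $k<T$ we have $S_k>1$, so (15) gives $h_kS_k\ge1/(3Z+3/\delta)$. By (5), $T\le\frac32R(Z+1/\delta)$. Now (14) yields
$$\mathbb ET\le\tfrac32R\,\bigl(1+\ln|V|+m\kappa/M+15\kappa\bigr).$$
Insert the bounds of Proposition 3, using $\kappa\le m$ in case i). □

## 5. Applications

The two theorems nearly determine the complexity for the interval inequalities considered in Sect. 5 of [7]. Below, $c$ and $c'$ denote positive absolute constants.

**Corollary 1.** *Let $G$ be log-concave, $m,R\ge c_0$ and $n\ge2$. For the accelerated algorithm, the supremum of $\mathbb ET$ over linear instances of size $(m,n,R)$ lies between $cRK$ and $c'RK\ln(mR)$.*

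*Proof.* The upper bound follows from parts i) and ii) of Theorem 2. The lower bound is Theorem 1.iii) if $n\ge c_0$. If $n<c_0$, then $K=O(\kappa(m))$ and Theorem 1.ii) applies. □

**Corollary 2.** *Let $G$ be log-concave, $m\ge R\ge c_0$ and $n\ge2$. For the accelerated algorithm, the supremum of $\mathbb ET$ over all instances of size $(m,n,R)$ lies between $cR\kappa(m)$ and $c'nR\kappa(m)$.*

*Proof.* Use Theorem 1.ii), Theorem 2.i) and $\ln(mR)\le2\ln m\le4\kappa(m)$. □

We evaluate $\kappa$ for three laws, each with log-concave $G$.

*Constant tolerances.* Letting $t$ decrease to the common value in (3) gives $\kappa(M)=M$.

*Uniform tolerances.* Here $G(1+s)=s$ and $\Gamma(1+s)=s^2/2$ for $0\le s\le1$. Hence $\kappa(M)=\sqrt{M/2}$ for $M\ge2$.

*Truncated exponential tolerances.* Let $m\ge3$ and $\tau_i=\max\{1,2-E_i/\ln m\}$, where the $E_i$ are standard exponential variables. On $(1,2]$,
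$$G(t)=m^{t-2}=1/m+\Gamma(t)\ln m .$$
So $\kappa(M)\le\ln m$ for $M\le m$. Taking $t=2$ in (3) gives $\kappa(M)\ge\frac12\min\{M,\ln m\}$.

For $R\ge c_0$ and $m\ge R\ln m$, the worst-case expected numbers of iterations therefore have the following orders.

| Tolerances | Cimmino's method | Accelerated: convex sets, fixed $n\ge2$ | Accelerated: linear instances, unrestricted $n$ |
|---|---|---|---|
| constant | $Rm$ | $Rm$ | $Rm$ |
| uniform | $Rm$ | $R\sqrt m$ | $R^{3/2}\sqrt m$ |
| truncated exponential | $Rm$ | $R\ln m$ | $R^2\ln m$ |

The entries of the last column are lower bounds, sharp within a factor $O(\ln m)$. The others are sharp within constants, which may depend on $n$ in the third column. By Proposition 1.i) and Theorem 1.ii), no law on $[1,2]$ gives an order below $R\ln m$, even in the plane.

## 6. Final Remarks

Inequality (15) is a precise form of the expectation in [7] that few constraints are violated near the limit. The table shows that the strength of this effect depends on the shape of the noise as well as on its size. The doubt expressed in [7] about relaxation is also confirmed in this model. Under the hypotheses of Corollary 1 and for $n\ge c_0$, no choice of relaxation parameters in $[0,2]$ improves the worst-case expected count of (2) by more than a factor $O(\ln(mR))$.

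The upper bounds extend to high accuracy. Let $C^\tau=\bigcap_iC_i^\tau$ and $\rho=\max_ir_i(x^k)$. By convexity of the $d_i$, the point $(x^k+\rho z)/(1+\rho)$ lies in $C^\tau$, so $\operatorname{dist}^2(x^k,C^\tau)\le R\rho^2$. If $N_k\ge1$, an accelerated step lowers this squared distance by at least $\rho^2/N_k$. Put $A=3Z+3/\delta$, or $A=m$ in the case settled by (6). At most $RA/2$ steps have $S_k>1$. Every other step has $N_k\le A$, and so multiplies the squared distance by at most $1-1/(RA)$. Reaching distance $\eta<1$ from $C^\tau$ therefore multiplies the bounds of Theorem 2 only by $O(1+\ln(R/\eta^2))$.

Our lower bounds concern the iteration (1) with the stated step sizes, not projection methods in general. For example, projection on the most violated constraint [1] stops within $R/2$ steps by Proposition 2. The extrapolated steps of [10, 11] may exceed $2/N_k$ and are not covered. We have not optimized the absolute constants, and $c_0$ and $1/c_1$ are very large.

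Two gaps remain. One is the logarithm in Corollary 1. The other concerns nonlinear sets in unrestricted dimension, where Theorems 1.iii) and 2.iii) differ by a factor of at most $O(R\ln m)$. We do not know whether curved sets can be slower there than half-spaces.
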